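# The Price of Ranking: Leaderboards as Contests for Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Paying each model for the coverage it adds, as the MOSAIC score does, keeps a population within a factor two of optimal. A leaderboard, however, sorts its scores and rewards positions, and that guarantee says nothing about positions. We determine what sorting costs. Let $N$ developers with a shared menu compete for $k\le N/2$ equal prizes. When entries are ranked by their MOSAIC scores, every symmetric equilibrium is within a factor $\log(N/k)+9$ of optimal, for every monotone submodular objective. This is the best possible up to an additive constant, whatever the score. If an anonymous leaderboard ranks one entry above another whenever the first adds more than the second is worth alone, then on a log-determinant instance all its symmetric equilibria lose a factor $\log(N/k)-O(1)$. The guarantee extends to unequal menus and asymmetric equilibria, with a factor that measures how unevenly prizes are won. For general prize schedules, one explicit sum gives the attainable coverage up to constants, provided the schedule has no long plateau at its mean. For log-determinant coverage at MOSAIC's scale $\alpha=1$, a single prize costs $\Theta(\log N/\log\log N)$. The main tool is an inequality that bounds every moment of a leave-one-out score by a mean contribution to a thinned population.

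## 1 Introduction

A leaderboard takes a score for each model and publishes an order. Attention and deployment then go to the first few places. A developer who wants one of those places gains nothing from a higher score unless it passes a rival, and gains as much from lowering the rival's score as from raising its own.

Anonymous (2027) treats a benchmark as a mechanism that shapes the population of models. Its score, MOSAIC, is the coverage an entry adds to the other entries. If developers maximize that number, the argument of Vetta (2002) puts every equilibrium within a factor two of optimal coverage. The paper sets rewards that depend on rank outside its theory (its Sections 2.4, 3.2 and G.1). The gap is substantial. With two developers, ranking by MOSAIC is identical to ranking by standalone value, because the overlap between the two entries is deducted from both. How much coverage can a benchmark sustain when its only instrument is an order?

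One example shows the difficulty. There are $N$ developers, one prize, and $N$ unrelated capabilities whose values are nearly equal but strictly ordered. A developer who takes an untouched, slightly worse capability is sure of an almost perfect score, yet loses to any sole holder of a better one. A developer who takes a better capability with $\lambda$ expected rivals is alone there with probability about $e^{-\lambda}$. A typical developer wins only once in $N$ tries, so this gamble remains attractive until $\lambda\approx\log N$. The population covers about $N/\log N$ capabilities. Under MOSAIC the example is essentially the lowest-unique-bid game, where this crowding is known (Östling et al., 2011; Pigolotti et al., 2012).

We prove that the example is extremal in two senses. No submodular objective is worse, although a general objective lets entries overlap in arbitrary ways and lets developers suppress each other's scores. And no other score does better, as long as the leaderboard orders clearly unequal entries correctly.

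The usual efficiency argument cannot give the first statement. It needs a deviation to earn at least the coverage it adds, whereas on a leaderboard a very valuable entry may earn nothing. It also works with mean scores, whereas a prize is decided by the upper tail of a score. We show that those tails are paid for in coverage: an entry that occasionally scores well against all its rivals must score well on average against a small random sample of them.

**Contributions.**

1. **Guarantee.** A coverage bound for ranked MOSAIC with arbitrary monotone submodular objectives, menus and prizes (Theorem 1).
2. **Impossibility.** A crowding theorem for every anonymous leaderboard that respects dominance. Together the two results put the price of ranking at $\log(N/k)\pm O(1)$ (Theorem 2 and Corollary 2).
3. **Prize design.** Matching bounds for general schedules and for log-determinant coverage at every scale $\alpha\ge1$ (Theorems 3 and 4).
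4. **Boundaries.** Eliminating only the last few entries can cost a linear factor. Under a single prize, constant efficiency requires a constant probability of publishing a clearly wrong order (Propositions 2 and 3).

## 2 The Ranked Game: Coverage, Prizes and Leaderboards

### 2.1 Coverage and the Score

Each of $N\ge2$ developers picks an action $a_i$ from a finite menu $\mathcal A_i$. An *entry* is a developer together with an action, so two developers who pick the same action make distinct entries. Coverage $V$ is a monotone submodular function on sets of entries with $V(\varnothing)=0$, and $\Delta(e\mid T)=V(T\cup\{e\})-V(T)$. We write $S$ for the submitted population, $S_{-i}$ for $S$ without developer $i$, and $\mathrm{OPT}$ for the largest coverage of any profile. The MOSAIC score is
$$s_i=\Delta(a_i\mid S_{-i}),$$
and $\sigma_1\ge\dots\ge\sigma_N$ are the sorted scores. Logarithms are natural.

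The main example is *log-determinant coverage at scale $\alpha$*:
$$V(S)=\sum_{e\in S}b_e+\sum_x\gamma_x\log\det\Big(\mathbf I+\sum_{e\in S}u_{e,x}u_{e,x}^\top\Big),\qquad b_e,\gamma_x\ge0,\quad\|u_{e,x}\|^2\le\alpha. \tag{1}$$
Here $x$ ranges over finitely many prompts. After whitening by the background, this is the quality-plus-coverage objective of Anonymous (2027) with one record per entry and prompt, unit features, and validity weights at most one.

### 2.2 What a Rank Is Paid

Rank $r$ receives a prize $\pi_r$, where $\pi_1\ge\dots\ge\pi_N\ge0$. We scale prizes to have mean one. *Top-$k$ prizes* pay $N/k$ to each of the first $k<N$ ranks and nothing to the rest, and for them we write
$$L=\log(N/k).$$
Developers randomize independently and maximize their expected prizes. The *loss* of a strategy profile is $\mathrm{OPT}/\mathbb E V(S)$.

A *leaderboard* maps each profile to a possibly random ranking. It may depend on the menus, on $V$ and on the prizes. *Ranked MOSAIC* sorts by $s_i$ and breaks ties uniformly at random.

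The menu is *shared* if all $\mathcal A_i$ coincide and $V$ depends only on the multiset of actions. A leaderboard is *anonymous* if permuting the developers permutes the distribution of its ranking accordingly. A shared menu and an anonymous leaderboard give a finite symmetric game, which has a symmetric mixed equilibrium (Nash, 1951). "Symmetric equilibrium" always refers to this setting. In such an equilibrium every action played earns exactly one in expectation, and no action earns more.

### 2.3 Which Leaderboards We Compare

**Definition 1** (Dominance)**.** *Entry $i$ dominates entry $j$ at a profile if $s_i>V(\{a_j\})$. A leaderboard has upset rate at most $\delta$ if, at every profile, with probability at least $1-\delta$ it ranks every entry above all the entries it dominates. It respects dominance if this holds with $\delta=0$.*

Dominance compares the least generous valuation of $i$ with the most generous valuation of $j$. It is therefore respected by every score that lies between $s_i$ and $V(\{a_i\})$. That includes MOSAIC, the standalone score, the Shapley and Banzhaf values, and the increment over earlier arrivals. Greedy reranking by added coverage respects it too.

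## 3 What Ranked MOSAIC Guarantees

This section allows unequal menus and uses a single property of equilibrium. Call a profile of independent mixed strategies *$\rho$-bounded* if no developer has an action whose expected prize against the others' strategies exceeds $\rho$. Necessarily $\rho\ge1$. A Nash equilibrium is $\rho$-bounded with $\rho$ equal to its largest payoff, and a symmetric equilibrium is $1$-bounded. Approximate equilibria are covered by a correspondingly larger $\rho$.

### 3.1 High Scores Are Paid For in Coverage

Let $S_{-i}^t$ keep each entry of $S_{-i}$ independently with probability $t$.

**Lemma 1** (Thinning bounds every moment)**.** *If the actions are independent, then for every $t\in(0,1)$,*
$$\big(\mathbb E[s_i^{1/t}\mid a_i]\big)^t\le\mathbb E\big[\Delta(a_i\mid S_{-i}^t)\,\big|\,a_i\big] \tag{2}$$
*(proof in Section A.1).*

Integrating the right side over $t$, summing over developers and averaging gives exactly $\mathbb EV(S)$. The left side limits how strongly a score can be correlated with a large, rare prize. To state the consequence, let
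$$\psi(x)=\int_0^1x^{1-t}\,dt=\frac{x-1}{\log x},\qquad\psi(0)=0,\quad\psi(1)=1.$$

**Proposition 1** (Prize-weighted budget)**.** *Under ranked MOSAIC, every $\rho$-bounded profile satisfies*
$$\mathbb EV(S)\ge\sum_{r=1}^N\psi(\pi_r/\rho)\,\mathbb E\sigma_r \tag{3}$$
*(proof in Section A.2).*

With all prizes equal, (3) is the familiar fact that leave-one-out scores sum to at most $V$. With a single prize and $\rho=1$, it says that expected coverage is at least $(N-1)/\log N$ times the expected *largest* score.

### 3.2 Coverage at Equilibrium

**Theorem 1** (Coverage under rank rewards)**.** *Take any menus, monotone submodular $V$ and prize schedule. Under ranked MOSAIC, every $\rho$-bounded profile and every rank $r$ with $\pi_r>\rho$ satisfy*
$$\Big(1-\frac{\rho}{\pi_r}\Big)\mathrm{OPT}\le\Big(3+\frac{N}{\sum_{j\le r}\psi(\pi_j/\rho)}\Big)\,\mathbb EV(S) \tag{4}$$
*(proof in Section A.3).*

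Suppose a developer switches to its entry in an optimal population. It can reach the top $r$ with probability at most $\rho/\pi_r$. The rest of the time, its new score is at most $\sigma_r$ plus the amount by which its old entry was suppressing a rival. These suppression terms sum to at most $2V(S)$ over all developers, and Proposition 1 bounds $\sigma_r$.

**Corollary 1** (Top-$k$ prizes)**.** *If $\beta=\rho k/N<1$, every $\rho$-bounded profile has loss at most*
$$\rho\Big(\log\frac1\beta+1+\frac4{1-\beta}\Big).$$
*In particular, for $k\le N/2$ every symmetric equilibrium has loss at most $\log(N/k)+9$.*

*Proof.* Put $\ell=\log(1/\beta)$. With $r=k$, (4) bounds the loss by $3/(1-\beta)+\rho\ell/(1-\beta)^2$. Since $\ell\le1/\beta-1$, we have $\ell/(1-\beta)\le\ell+1$. Apply this twice and use $\rho\ge1$. □

### 3.3 Why the Hypotheses Are Needed

The factor $\rho$ cannot be removed. Let $V$ be additive, give $N/\rho\ge k$ developers a single action of value $1$, and let the others choose between values $0$ and $1/2$. The others never win, so choosing $0$ is an equilibrium. It is $\rho$-bounded and its loss is at least $\rho/2$. At $\beta=1$ no finite bound exists, since a developer who wins with every action need not choose its best one.

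Independence is also needed. Take one prize and $N$ modes with distinct values close to one, and let $V$ be the total value of the occupied modes. Put one developer on each of the best three modes and everyone else on the fourth. No loser can win by moving, so this is a pure equilibrium with loss about $N/4$. Assigning the roles by a public lottery gives a correlated equilibrium with equal payoffs and the same loss. Hence no smoothness argument (Roughgarden, 2015) can yield the bound $\log(N/k)+9$, because it would cover that equilibrium too.

## 4 Crowding: What No Score Can Avoid

The *staircase menu* is a shared menu of $N$ orthogonal modes on one prompt. Mode $m$ has validity weight $v_m=1-m/N^2$. If $n_m$ developers choose it, coverage is
$$V=\sum_{m=1}^N\log(1+\alpha v_mn_m).$$

**Theorem 2** (Crowding under every leaderboard)**.** *Take top-$k$ prizes with $L\ge1$, any $\alpha>0$, and any anonymous leaderboard that respects dominance. Every symmetric equilibrium $p$ on the staircase menu satisfies*
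$$\sum_{m:\,Np_m\le L-y}p_m\le11e^{-y/2}\qquad(0\le y<L), \tag{5}$$
*and its loss is at least*
$$\Big(1-\frac1N\Big)\frac{L^2}{L+286}\cdot\frac{\log(1+\alpha)}{\log(1+\alpha L)} \tag{6}$$
*(proof in Section B.2).*

By (5), a typical developer sits on a mode whose expected occupancy is at least $L-O(1)$. To see why, split the lightly used modes into a better and a worse part. If the better part carries much probability, it produces more than $k$ sole occupants. They dominate everyone in the worse part, who then win too rarely to stay there. The argument does not depend on how the leaderboard treats duplicates.

Define the *price of ranking* of an anonymous leaderboard as the supremum of the loss over shared menus, monotone submodular objectives and symmetric equilibria.

**Corollary 2** (The price of ranking)**.** *For top-$k$ prizes with $k\le N/2$, the price of ranking is at most $\log(N/k)+9$ for ranked MOSAIC. It is at least $\log(N/k)-C$ for every anonymous leaderboard that respects dominance, where $C$ is an absolute constant.*

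*Proof.* The upper bound is Corollary 1. Letting $\alpha\to\infty$ in (6) gives the lower bound with $C=287$. It is trivial when $L<1$. □

We have not optimized the constants. Ranked MOSAIC uses neither the menu nor the prizes, while the lower bound allows a leaderboard to know both and to select its best symmetric equilibrium. The loss is also not a cost of uncoordinated randomization: when developers are paid their scores, Vetta's factor two holds for mixed equilibria.

## 5 How Prizes and Geometry Set the Price

### 5.1 General Prize Schedules

For $\theta\ge0$ define
$$J(\theta)=\frac1N\sum_{r:\,\pi_r\ge\theta}\frac{\pi_r}{\log(e+\pi_r)}.$$

**Theorem 3** (Coverage from a prize schedule)**.** *Fix $\varepsilon\in(0,1]$ and any prize schedule.*

*(i) For every monotone submodular $V$, every symmetric equilibrium of ranked MOSAIC has*
$$\mathbb EV(S)\ge\tfrac{\varepsilon^2}{16}\,J(1+\varepsilon)\,\mathrm{OPT}.$$

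*(ii) On the staircase menu with $\alpha=N$, every symmetric equilibrium of every anonymous leaderboard with upset rate at most $\delta$ has*
$$\mathbb EV(S)\le C_\varepsilon\big(J(1-\varepsilon)+\delta\big)\,\mathrm{OPT},$$
*where $C_\varepsilon$ depends only on $\varepsilon$ (proof in Section B.3).*

Money spent on a prize $\pi$ well above the mean thus buys coverage at rate about $1/\log\pi$. Prizes well below the mean do not enter either bound.

At $\delta=0$ the two bounds agree up to constants whenever the number of prizes of at least $1-\varepsilon$ is within a constant factor of the number of at least $1+\varepsilon$. This holds with $\varepsilon=1/2$ for the schedules in Table 1.

| Prize at rank $r$ | Price of ranking |
|---|---|
| Proportional to $N-r$ (number of rivals beaten) | $\Theta(1)$ |
| Proportional to $r^{-\nu}$, $0<\nu<1$ | $\Theta(1)$ |
| Proportional to $1/r$ | $\Theta(\log N/\log\log N)$ |
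| Proportional to $r^{-\nu}$, $\nu>1$ | $\Theta(\log N)$ |
| Top $k$, $k\le N/2$ | $\log(N/k)\pm O(1)$ |

Table 1: **Ranked MOSAIC attains each rate, and no anonymous leaderboard that respects dominance improves on it.** The exponent $\nu$ is fixed as $N$ grows. The sums are evaluated in Section B.3.

### 5.2 Log-Determinant Coverage at a Fixed Scale

At a fixed scale a duplicate still adds some coverage, which softens the loss from crowding. The staircase menu remains the worst geometry, up to constants.

**Theorem 4** (Fixed scale)**.** *Let $\alpha\ge1$ and take top-$k$ prizes with $L\ge2$. Over objectives of the form (1), the worst loss of a symmetric equilibrium of ranked MOSAIC is*
$$\Theta\!\left(\frac{L\log(1+\alpha)}{\log(1+\alpha L)}\right), \tag{7}$$
*with absolute constants. The lower bound holds for every anonymous leaderboard that respects dominance (proof in Section C.1).*

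Anonymous (2027) shows that collapse onto one mode under standalone scoring loses $N\log(1+\alpha)/\log(1+\alpha N)$. Formula (7) is the same expression with $\log(N/k)$ in place of $N$. In the worst case, then, the best leaderboard loses as much as if developers collapsed in groups of size $\log(N/k)$.

### 5.3 Elimination and Upsets

A benchmark might instead keep almost every entry and drop the last few. Nearly all prizes are then close to the mean, and a different failure appears: developers avoid valuable entries that carry a small risk of duplication.

**Proposition 2** (Elimination)**.** *For top-$k$ prizes and every $1\le k<N$, the price of ranking of ranked MOSAIC is*
$$\Theta\Big(\log\frac Nk+\frac N{N-k}\Big)$$
*(proof in Section C.2).*

With equal prizes, ranked MOSAIC therefore has bounded loss exactly when winners and losers each make up a constant fraction of the field.

An evaluator who cannot change the prizes can still randomize the order. The next result gives the rate at which upsets buy coverage.

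**Proposition 3** (Upsets)**.** *With a single prize, the best price of ranking among anonymous leaderboards with upset rate at most $\delta$ is $\Theta\big(1/(\delta+1/\log N)\big)$ (proof in Section C.3).*

## 6 Related Work

**Cardinal rewards.** The factor two for marginal-contribution payments is due to Vetta (2002), and Anonymous (2027) brings it to benchmarks. Collet & Korman (2018) and Raghavan (2024) study coverage and diversity at symmetric equilibria when a player's payment falls with congestion. Kleinberg & Oren (2011) show that misallocating credit can improve a community's choice of projects. Yao et al. (2023) prove that merit-based monotone rewards for content creators can lose a constant fraction of welfare. Theirs is the closest axiomatic impossibility to Theorem 2, where the prizes are fixed and the loss is unbounded.

**Rank rewards.** Östling et al. (2011) and Pigolotti et al. (2012) analyze the lowest-unique-bid game, whose equilibrium spreads over about $N/\log N$ bids. Our staircase menu is taken from that game. Their analyses concern one rule and one prize, whereas Theorem 2 covers all anonymous rules that respect dominance and Theorem 1 covers all monotone submodular objectives. Immorlica et al. (2011) and Dehghani et al. (2016) study the welfare cost of playing to beat a single opponent. In search, Ben Basat et al. (2017) show that ranking by relevance is suboptimal with strategic publishers, and Reinman et al. (2026) study the existence and diversity of pure equilibria under diversified rankings. Work on model leaderboards treats strategic post-training (Chen et al., 2026), clones (Hays et al., 2026) and investment for win rate (Raman et al., 2026). We know of no earlier coverage guarantee for rank-order prizes with a general submodular objective.

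**Tools.** Lemma 1 can be derived from the generalized Hölder inequality of Finner (1992), and we give a direct proof. The integral over thinned populations is Owen's (1972) formula for the Shapley value. The lottery in Proposition 3 is a proportional contest in the style of Tullock (1980).

## 7 Conclusion

Turning scores into ranks costs a factor $\log(N/k)\pm O(1)$ in coverage. MOSAIC attains this for every monotone submodular objective, and no other score that respects dominance does better by more than an additive constant. Removing the logarithm requires rewarding more ranks or accepting upsets. Two questions remain open: the best leaderboard for schedules with a long plateau at the mean, and whether natural learning dynamics reach the equilibria analyzed here.

## References

Anonymous. MOSAIC: Dynamic benchmarking as mechanism design. Under review at ICLR, 2027.

R. Ben Basat, M. Tennenholtz, and O. Kurland. A game theoretic analysis of the adversarial retrieval setting. *Journal of Artificial Intelligence Research*, 60, 2017.

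Y. Chen, G. Zhang, and M. Hardt. Leaderboard incentives: Model rankings under strategic post-training. arXiv:2603.08371, 2026.

S. Collet and A. Korman. Intense competition can drive selfish explorers to optimize coverage. arXiv:1805.01319, 2018.

S. Dehghani, M. Hajiaghayi, H. Mahini, and S. Seddighin. Price of competition and dueling games. In *ICALP*, 2016.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

C. Hays, R. Li, B. Flanigan, and M. Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.

N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, and M. Tennenholtz. Dueling algorithms. In *STOC*, 2011.

J. Kleinberg and S. Oren. Mechanisms for (mis)allocating scientific credit. In *STOC*, 2011.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

R. Östling, J. T. Wang, E. Y. Chou, and C. F. Camerer. Testing game theory in the field: Swedish LUPI lottery games. *American Economic Journal: Microeconomics*, 3(3), 2011.

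G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

S. Pigolotti, S. Bernhardsson, J. Juul, G. Galster, and P. Vivo. Equilibrium strategy and population-size effects in lowest unique bid auctions. *Physical Review Letters*, 108:088701, 2012.

M. Raghavan. Competition and diversity in generative AI. arXiv:2412.08610, 2024.

N. Raman, F. Fang, and Y. Chen. Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780, 2026.

I. Reinman, O. Madmon, M. Tennenholtz, and O. Kurland. Stability in competitive search with results diversification. arXiv:2606.10053, 2026.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, 1980.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.

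F. Yao, C. Li, K. A. Sankararaman, Y. Liao, Y. Zhu, Q. Wang, H. Wang, and H. Xu. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893, 2023.

# Appendices

## A Proofs of the Coverage Guarantee

### A.1 Thinning

*Proof of Lemma 1.* We prove a more general statement. Let $X_1,\dots,X_n$ be independent and finitely supported. For $I\subseteq[n]$, let $f_I$ be a function of $(X_j)_{j\in I}$. Let $s$ be a function of all the variables with $0\le s\le f_I$ for every $I$. Then
$$(\mathbb Es^{1/t})^t\le\sum_{I\subseteq[n]}t^{|I|}(1-t)^{n-|I|}\,\mathbb Ef_I. \tag{8}$$

The case $n=0$ is immediate. For $n\ge1$, let $\mathbb E_n$ average over $X_n$ alone, and put $s'=(\mathbb E_ns^{1/t})^t$. For $I\subseteq[n-1]$ we have $s^{1/t}\le f_I^{(1-t)/t}f_{I\cup\{n\}}$, and $f_I$ does not depend on $X_n$. Hence
$$s'\le f_I^{1-t}\,(\mathbb E_nf_{I\cup\{n\}})^t\le(1-t)f_I+t\,\mathbb E_nf_{I\cup\{n\}}=:f_I'.$$
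The function $f'_I$ depends only on $(X_j)_{j\in I}$, and $\mathbb E(s')^{1/t}=\mathbb Es^{1/t}$. The induction hypothesis for $s'$ and $(f'_I)$ gives (8).

Now fix $a_i$. Take the rivals' actions as the variables, $s=s_i$, and $f_I=\Delta(a_i\mid\{a_j:j\in I\})$. Submodularity gives $s\le f_I$, and (8) becomes (2). □

### A.2 The Prize-Weighted Budget

*Proof of Proposition 1.* Fix a profile and give its entries independent uniform arrival times in $[0,1]$. Their increments on arrival sum to $V(S)$. If entry $i$ arrives at time $t$, the earlier entries are distributed as $S_{-i}^t$. Therefore
$$V(S)=\sum_i\int_0^1\mathbb E\big[\Delta(a_i\mid S^t_{-i})\,\big|\,S\big]\,dt. \tag{9}$$
With $D(t)=\sum_i\mathbb E\Delta(a_i\mid S_{-i}^t)$, this gives $\mathbb EV(S)=\int_0^1D(t)\,dt$.

Let $W_i$ be developer $i$'s realized prize divided by $\rho$. By hypothesis $\mathbb E[W_i\mid a_i]\le1$. Hölder's inequality and Lemma 1 give
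$$\mathbb E[W_i^{1-t}s_i\mid a_i]\le\mathbb E[W_i\mid a_i]^{1-t}\,\mathbb E[s_i^{1/t}\mid a_i]^t\le\mathbb E[\Delta(a_i\mid S^t_{-i})\mid a_i].$$
The developer at rank $r$ has score $\sigma_r$. Taking expectations and summing over developers,
$$D(t)\ge\sum_r(\pi_r/\rho)^{1-t}\,\mathbb E\sigma_r. \tag{10}$$
Integrating over $t$ proves (3). □

### A.3 Deviations to an Optimal Population

*Proof of Theorem 1.* *Step 1 (suppression).* Let $S_{-ij}$ omit developers $i$ and $j$, and put $h_i=\max_{j\ne i}\Delta(a_i\mid S_{-ij})$. The maximizing rival is absent from $S_{-i}^t$ with probability $1-t$, and in that case $\Delta(a_i\mid S_{-i}^t)\ge h_i$. By (9),
$$\sum_ih_i\le2V(S). \tag{11}$$
If developer $i$ changes its action in any way, the new score of a rival $j$ is at most
$$\Delta(a_j\mid S_{-ij})\le V(S)-V(S_{-ij})=s_j+\Delta(a_i\mid S_{-ij})\le s_j+h_i. \tag{12}$$

*Step 2 (the optimum).* Let $o_1,\dots,o_N$ be an optimal profile and $O_{<i}=\{o_1,\dots,o_{i-1}\}$. Define
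$$c_i=\Delta(o_i\mid O_{<i}),\qquad s_i'=\Delta(o_i\mid S_{-i}).$$
The $c_i$ are deterministic and sum to $\mathrm{OPT}$. The quantity $s'_i$ is developer $i$'s score after switching to $o_i$. Monotonicity and submodularity give
$$\mathrm{OPT}-V(S)\le\sum_i\Delta(o_i\mid S\cup O_{<i})\le\sum_i\min\{c_i,s_i'\}. \tag{13}$$

*Step 3 (incentives).* Let $B_i$ be the event $s_i'>\sigma_r+h_i$. At most $r-1$ rivals have $s_j>\sigma_r$. On $B_i$, inequality (12) shows that switching to $o_i$ strictly beats all the other rivals, and so earns at least $\pi_r$. Prizes are nonnegative and the switch earns at most $\rho$ in expectation. Thus $\Pr(B_i)\le\rho/\pi_r$.

We have $\min\{c_i,s_i'\}\le c_i\mathbf 1_{B_i}+\sigma_r+h_i$. Substituting in (13), taking expectations and using (11),
$$\Big(1-\frac\rho{\pi_r}\Big)\mathrm{OPT}\le3\,\mathbb EV(S)+N\,\mathbb E\sigma_r. \tag{14}$$
Proposition 1 gives $\mathbb EV(S)\ge\mathbb E\sigma_r\sum_{j\le r}\psi(\pi_j/\rho)$, and (4) follows. □

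## B Proofs for the Staircase Menu

Fix a symmetric equilibrium $p$ on the staircase menu, under an anonymous leaderboard with upset rate at most $\delta$. Let $\Lambda=Np_m$ for a mode $m$ drawn from $p$, and let $z(\lambda)=\Pr(\Lambda\le\lambda)$.

Put $g(x)=\log(1+\alpha x)/\log(1+\alpha)$. This function is increasing and concave, and $g(n)\le n$ for integers $n\ge0$. Hence $\mathbb Eg(n_m)\le\min\{Np_m,g(Np_m)\}$. Placing one developer on each mode gives $\mathrm{OPT}\ge(N-1)\log(1+\alpha)$, by concavity and $v_m\ge1-1/N$. Writing $\Lambda\vee1=\max\{\Lambda,1\}$, we obtain
$$\frac{\mathbb EV(S)}{\mathrm{OPT}}\le\frac N{N-1}\,\mathbb E\,\frac{g(\Lambda\vee1)}{\Lambda\vee1}. \tag{15}$$

### B.1 The Mass of Lightly Used Modes

For $\varepsilon\in(0,1]$ let
$$T_\varepsilon(x)=\frac1N\sum_{r>x:\ \pi_r\ge1-\varepsilon}\pi_r.$$

**Lemma 2.** *If $0<\lambda\le\log N$ and $z=z(\lambda)>0$, then*
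$$\varepsilon z\le2\,T_\varepsilon\!\Big(\frac{Nze^{-\lambda}}{22}\Big)+\frac{103\,e^\lambda}{Nz}+2\delta. \tag{16}$$

*Proof.* If $z<4\lambda/N$, the middle term already exceeds $z$. Assume $z\ge4\lambda/N$.

Call mode $m$ *light* if $p_m\le\lambda/N$. Let $m^*$ be the first index at which the set $H$ of light modes $m\le m^*$ has mass at least $z/4$. That mass is at most $z/4+\lambda/N\le z/2$. The modes after $m^*$ therefore have total mass $\xi\ge z/2$.

*Step 1 (sole occupants).* Let $U$ count the modes in $H$ that have exactly one occupant, and let $\mu=\mathbb EU$. Since $\lambda^2+\lambda\le e^\lambda\le N$, a light mode satisfies
$$(1-p_m)^{N-1}\ge\exp\Big(-\frac{N\lambda}{N-\lambda}\Big)\ge e^{-\lambda-1}.$$
Thus $\mu=\sum_{m\in H}Np_m(1-p_m)^{N-1}\ge Nze^{-\lambda}/11$.

Next, $1-p_m-p_{m'}\le(1-p_m)(1-p_{m'})$ and $\lambda/N\le1/e$. Summing over ordered pairs of distinct modes in $H$,
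$$\mathbb E[U(U-1)]=\sum_{m\ne m'}N(N-1)p_mp_{m'}(1-p_m-p_{m'})^{N-2}\le\frac{\mu^2}{(1-\lambda/N)^2}\le\mu^2\Big(1+\frac{5\lambda}N\Big).$$
Chebyshev's inequality, with $\lambda\le e^{\lambda-1}$ and $z\le1$, gives
$$\Pr(U<\mu/2)\le\frac4\mu+\frac{20\lambda}N\le\frac{51.5\,e^\lambda}{Nz}.$$

*Step 2 (prizes left for later modes).* Consider the developers on modes after $m^*$. Their expected number is $N\xi$. Their expected total prize is also $N\xi$, because every action played earns one. Prizes smaller than $1-\varepsilon$ supply at most $(1-\varepsilon)N\xi$ of this. So prizes of at least $1-\varepsilon$ supply at least $\varepsilon N\xi$.

A sole occupant of mode $m$ has score $\log(1+\alpha v_m)$, so it dominates every entry on a later mode. Suppose $U\ge\mu/2$ and no upset occurs. Then all developers after $m^*$ have ranks greater than $\mu/2$, and their prizes of at least $1-\varepsilon$ total at most $NT_\varepsilon(\mu/2)$. In every other case their prizes total at most $N$. Hence
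$$\varepsilon z/2\le\varepsilon\xi\le T_\varepsilon(\mu/2)+\Pr(U<\mu/2)+\delta.$$
Since $T_\varepsilon$ is nonincreasing, (16) follows. □

### B.2 Top-$k$ Prizes

*Proof of Theorem 2.* Apply Lemma 2 with $\varepsilon=1$, $\delta=0$ and $0<\lambda\le L$, assuming $z=z(\lambda)>0$.

If $Nze^{-\lambda}/22<k$, then $z^2\le z<22e^{\lambda-L}$. Otherwise the first term on the right of (16) vanishes, and $z^2\le103e^\lambda/N\le103e^{\lambda-L}$. In both cases $z(\lambda)\le11e^{(\lambda-L)/2}$, which is (5).

Since $g$ increases and $g(x)/x$ decreases,
$$\mathbb E\frac{g(\Lambda\vee1)}{\Lambda\vee1}\le g(L)\,\mathbb E\frac1{\min\{L,\Lambda\vee1\}}=g(L)\Big(\frac1L+\int_1^L\frac{z(\lambda)}{\lambda^2}\,d\lambda\Big).$$
For $1\le\lambda\le L$ we have $1/\lambda\le(1+L-\lambda)/L$. The integral is therefore at most
$$\frac{11}{L^2}\int_0^\infty(1+y)^2e^{-y/2}\,dy=\frac{286}{L^2}.$$
Substituting in (15) gives (6). □

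### B.3 General Schedules

*Proof of Theorem 3.* *(i)* If no prize reaches $1+\varepsilon$, there is nothing to prove. Otherwise let $r$ be the last rank with $\pi_r\ge1+\varepsilon$, and put $\Psi=N^{-1}\sum_{j\le r}\psi(\pi_j)$.

For $j\le r$ we have $1-1/\pi_j\ge\varepsilon/2$, so $\Psi\ge\frac\varepsilon2J(1+\varepsilon)$. Also $\Psi\le1$, because $\psi(x)\le x$ for $x\ge1$. Theorem 1 with $\rho=1$ gives $\frac\varepsilon2\mathrm{OPT}\le(4/\Psi)\,\mathbb EV(S)$, which proves (i).

*(ii)* Write $J=J(1-\varepsilon)$. Prizes of at least $1-\varepsilon$ total at least $\varepsilon N$, and none exceeds $N$. So
$$J\ge\frac\varepsilon{\log(e+N)}. \tag{17}$$
At $\alpha=N$ we have $g\le2$ on $[1,N]$, and (15) gives
$$\frac{\mathbb EV(S)}{\mathrm{OPT}}\le4\,\mathbb E\frac1{\Lambda\vee1}=4\int_1^\infty\frac{z(\lambda)}{\lambda^2}\,d\lambda.$$
The range $\lambda>\frac12\log N$ contributes at most $2/\log N$ to the integral. For $1\le\lambda\le\frac12\log N$ with $z=z(\lambda)>0$, put
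$$x=\frac{Nze^{-\lambda}}{22},\qquad F(\lambda)=\frac1N\sum_{r:\ 1-\varepsilon\le\pi_r\le e^{2\lambda}}\pi_r.$$

Suppose some rank $r>x$ has $\pi_r>e^{2\lambda}$. Then more than $x$ ranks do. The function $\pi\mapsto\pi/\log(e+\pi)$ increases, so
$$J\ge\frac xN\cdot\frac{e^{2\lambda}}{2\lambda+1},\qquad\text{and hence}\qquad z\le22(2\lambda+1)e^{-\lambda}J\le25J.$$

Otherwise $T_\varepsilon(x)\le F(\lambda)$. For $A,B\ge0$, the inequality $z\le A+B/z$ implies $z\le A+\sqrt B$. Since $e^\lambda\le\sqrt N$, Lemma 2 gives
$$z\le\frac{2F(\lambda)+2\delta}\varepsilon+\sqrt{103/\varepsilon}\;N^{-1/4}.$$

Finally,
$$\int_1^\infty\frac{F(\lambda)}{\lambda^2}\,d\lambda=\frac1N\sum_{r:\,\pi_r\ge1-\varepsilon}\frac{\pi_r}{\max\{1,\frac12\log\pi_r\}}\le3J.$$
Adding the bounds from the two cases, the integral of $z(\lambda)/\lambda^2$ is $O_\varepsilon(J+\delta+1/\log N)$. By (17) the last term is $O_\varepsilon(J)$. □

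**The sums in Table 1.** Always $J(3/2)\le1$.

- For $\pi_r=2(N-r)/(N-1)$, at least a quarter of the prizes are at least $3/2$. So $J(3/2)=\Theta(1)$.
- For $\pi_r\propto r^{-\nu}$ with $\nu<1$, we have $\pi_r\ge(1-\nu)(N/r)^\nu$. For large $N$ a constant fraction of the prizes are at least $3/2$, and $J(3/2)=\Theta(1)$.
- For $\nu=1$, group the prizes of at least $3/2$ by $\pi_r\in[2^j,2^{j+1})$. There are $\Theta(\log N)$ groups. Each holds an $O(1/\log N)$ share of the total, and all but boundedly many hold a $\Theta(1/\log N)$ share. Group $j$ is discounted by $\Theta(1/(j+1))$, so $J(3/2)=\Theta(\log\log N/\log N)$.
- For $\nu>1$, the ranks $r\le N^{1/(2\nu)}$ have $\pi_r=\Omega(\sqrt N)$ and hold all but a polynomially small share of the total. So $J(3/2)=\Theta(1/\log N)$.

For a power law with $\pi_1\ge3/2$, prizes of at least $1/2$ outnumber those of at least $3/2$ by a factor of at most $2\cdot3^{1/\nu}$. Thus $J(1/2)=O(J(3/2))$ in all four cases.

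## C Fixed Scale, Elimination and Upsets

### C.1 Log-Determinant Coverage

*Proof of Theorem 4.* The lower bound is (6).

For the upper bound, let $S^t$ keep each entry of $S$ independently with probability $t$. Put $M_x^t=\mathbf I+\sum_{e\in S^t}u_{e,x}u_{e,x}^\top$ and
$$d(t)=\mathbb E\Big[\sum_{e\in S^t}b_e+\sum_x\gamma_x\operatorname{tr}\big(\mathbf I-(M_x^t)^{-1}\big)\Big].$$
Adding an entry cannot decrease the expression in brackets, so $d$ is nondecreasing. Define
$$\ell_{i,x}=u_{a_i,x}^\top\Big(\mathbf I+\sum_{e\in S^t_{-i}}u_{e,x}u_{e,x}^\top\Big)^{-1}u_{a_i,x}\in[0,\alpha].$$
The trace above equals $\sum_{e\in S^t}u_{e,x}^\top(M^t_x)^{-1}u_{e,x}$. The Sherman–Morrison formula and the matrix determinant lemma therefore give
$$d(t)=t\sum_i\mathbb E\Big[b_{a_i}+\sum_x\gamma_x\frac{\ell_{i,x}}{1+\ell_{i,x}}\Big],\qquad D(t)=\sum_i\mathbb E\Big[b_{a_i}+\sum_x\gamma_x\log(1+\ell_{i,x})\Big].$$
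The ratio of $\log(1+\ell)$ to $\ell/(1+\ell)$ increases from $1$. On $(0,\alpha]$ it is at most $\kappa=2\log(1+\alpha)$, because $\alpha\ge1$. Hence $d(t)\le tD(t)\le\kappa\,d(t)$, and
$$\mathbb EV(S)\ge\int_{1/L}^1\frac{d(t)}t\,dt\ge d(1/L)\log L\ge\frac{\log L}{\kappa L}\,D(1/L).$$
By (10) with $\rho=1$,
$$D(1/L)\ge k(N/k)^{1-1/L}\,\mathbb E\sigma_k=\frac Ne\,\mathbb E\sigma_k.$$
Substituting in (14) with $r=k$ bounds the loss by $6+2e\kappa L/\log L$. Corollary 1 also bounds it by $L+9$. Since $\log(1+\alpha L)\le2\max\{\log(1+\alpha),\log L\}$, the smaller of these two bounds is at most a constant times the expression in (7). □

### C.2 Elimination

*Proof of Proposition 2.* Corollary 1 gives the upper bound. The loss is always at least one, so Corollary 2 gives a lower bound of order $1+\log(N/k)$. Put $m=N-k$. It remains to prove a lower bound of order $N/m$ when $m\le N/81$.

The menu has $N$ *risky* modes and one *safe* action. Coverage is the number of occupied risky modes, plus $1/N$ for each safe entry. A sole risky entry scores $1$, a safe entry scores $1/N$, and a duplicated risky entry scores $0$.

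Let $p_x$ spread mass $x$ evenly over the risky modes and put the rest on the safe action. Let $f(x)$ be the probability that a risky entry finishes among the last $m$ when its rivals play $p_x$. Then $f$ is continuous and $f(0)=0$.

Take $x_0=9m/N\le1/9$. Exactly one rival shares the entry's mode with probability
$$(N-1)\frac{x_0}N\Big(1-\frac{x_0}N\Big)^{N-2}>\frac{x_0}2.$$
Condition on this event. Each remaining rival independently picks any given other risky mode with probability at most $x_0/(N-1)$. The number $K$ of zero scores therefore has conditional mean at most $2+Nx_0^2\le2+m$. Given $K$, the entry is eliminated with probability $\min\{1,m/K\}\ge m/(m+K)$. By Jensen's inequality, the conditional probability of elimination is at least $m/(2m+2)\ge1/4$. Thus $f(x_0)>x_0/8>m/N$.

Some $x\in(0,x_0)$ therefore has $f(x)=m/N$. By symmetry, a developer playing $p_x$ is eliminated with probability $m/N$, so the safe action is eliminated with that probability too. All actions earn the same, and $p_x$ is an equilibrium. Its expected coverage is at most $9m+1$, while $\mathrm{OPT}=N$. □

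### C.3 Upsets

*Proof of Proposition 3.* With a single prize, $J(1/2)=1/\log(e+N)$, so Theorem 3(ii) gives the lower bound on the price. Ranked MOSAIC has loss at most $\log N+9$, which suffices when $\delta<16/N$. For $\delta\ge16/N$ we construct a leaderboard with loss at most $72/\delta$. The better of the two leaderboards then attains the claimed order.

With probability $1-\delta$, use ranked MOSAIC. Otherwise draw the winner with probability proportional to $s_i$, or uniformly if all scores vanish, and order the rest uniformly. This leaderboard is anonymous and has upset rate at most $\delta$.

Fix a symmetric equilibrium and use the notation of Section A.3. After developer $i$ switches to $o_i$, the scores sum to at most $V(S_{-i}\cup\{o_i\})\le V(S)+s_i'$. Put $Y_i=s_i'/(V(S)+s_i')$, with $0/0=0$. No action wins with probability above $1/N$, so $\mathbb EY_i\le1/(\delta N)$.

If $s_i'>V(S)$, then $c_i\le2c_iY_i$. Otherwise $s_i'\le2V(S)Y_i$. By (13), every realized profile satisfies
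$$\mathrm{OPT}\le V(S)+2\sum_ic_iY_i+2V(S)\sum_iY_i.$$
By Markov's inequality and a union bound, with positive probability all three of the following hold:
$$V(S)\le4\,\mathbb EV(S),\qquad\sum_iY_i\le\frac4\delta,\qquad\sum_ic_iY_i\le\frac{4\,\mathrm{OPT}}{\delta N}\le\frac{\mathrm{OPT}}4.$$
At such a profile the preceding inequality gives $\mathrm{OPT}\le8(1+8/\delta)\,\mathbb EV(S)\le(72/\delta)\,\mathbb EV(S)$. □
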